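# A SHORT PROOF OF FINITENESS FOR THE PRIMAL–DUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig, Ford and Fulkerson showed that their primal–dual algorithm, with degeneracy removed by a perturbation, solves any linear program or finds it infeasible or unbounded. We derive its finiteness from one observation: a weighted average of two successive dual directions was already a candidate when the first was chosen. The argument follows no pivots. It applies however the restricted problems are solved, provided that one fixed perturbation, or the lexicographic rule, breaks all ties.

## 1. INTRODUCTION

The primal–dual algorithm [4] carries the Kuhn–Egerváry method, and its transportation version due to Ford and Fulkerson, over to general linear programs. Each stage solves a restricted problem and uses its multipliers to improve a dual solution. The main result of [4], Theorem 3 there and here, says that the process ends and interprets each possible ending.

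The original proof and its textbook form [8, Chapter 5] splice all the stages into one run of the simplex method. One checks that the last basis of a stage survives into the next and that a newly admitted column may enter it. One then argues that the pivots, protected against degeneracy, never return to a basis.

That proof is not long, but all of these steps can be omitted. We use a single convex combination instead (Theorem 2), and never compare the bases or the primal solutions of different stages. As in [4], solving one restricted problem is a subroutine. Section 5 shows that the success of this subroutine at every stage does not by itself imply termination.

The ideas have antecedents. Zoutendijk [9] treats linear programming algorithms as methods of feasible directions. Closest to our argument is the monotonicity of slopes in steepest-descent augmentation; see De Loera, Hemmecke and Lee [6, Lemma 5], who build on Edmonds–Karp [7] and Bland, and also Borgwardt and Viss [2]. We borrow from that work the device of merging two steps. There it gives a weak inequality, and finiteness needs a further argument about circuits. Here the inequality is strict and finishes the proof. Barnes, Chen, Gopalakrishnan and Johnson [1] avoid degeneracy by a different route, changing the restricted problem to a least-squares problem. The perturbation comes from [3, 5], and Theorem 1 is the usual weak duality computation.

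## 2. THE PRIMAL AND DUAL PROBLEMS

For real data with $b_i\ge0$, the primal and dual problems are

$$\text{minimize } z=\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j=b_i\ \ (1\le i\le m),\quad x\ge0, \tag{1}$$

$$\text{maximize } \sum_{i=1}^m\pi_ib_i\quad\text{subject to}\quad\sum_{i=1}^m\pi_ia_{ij}\le c_j\ \ (1\le j\le n). \tag{2}$$

Following [4], where the device is credited to Beale and others, adjoin a variable $x_0\ge0$ of cost $c_0=0$ and the equation $x_0+\dots+x_n=b_0$. Every assertion involving the parameter $b_0$ is meant for all sufficiently large values of it. The enlarged system has columns

$$a_0=(1,0,\dots,0)^T,\qquad a_j=(1,a_{1j},\dots,a_{mj})^T,\qquad b=(b_0,\dots,b_m)^T.$$

Call a row $\pi=(\pi_0,\dots,\pi_m)$ *feasible* if

$$\pi a_j\le c_j\qquad(0\le j\le n), \tag{3}$$

and let $J(\pi)$ be the set of $j$ for which equality holds. One feasible row is $(\min_{0\le j\le n}c_j,0,\dots,0)$.

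## 3. THE EXTENDED PRIMAL PROBLEM

The extended primal asks for the least value of $w=\varepsilon_0+\dots+\varepsilon_m$ subject to

$$\sum_{j=0}^n a_jx_j+\varepsilon=b,\qquad x\ge0,\quad\varepsilon\ge0. \tag{4}$$

A solution with $w=0$ gives a solution of the constraints of (1). Conversely, each solution of those constraints extends to a solution of (4) with $w=0$ once $b_0$ is large.

**Theorem 1.** *If $\pi$ is feasible and $x,\varepsilon$ satisfy (4) with $w=0$, then $z\ge\pi b$. Equality holds if $x_j=0$ for all $j\notin J(\pi)$.*

*Proof.* Since $\varepsilon=0$, we have $z-\pi b=\sum_{j=0}^n(c_j-\pi a_j)x_j$. ∎

In particular, taking $\pi_0=0$, we see that feasible solutions of (1) and (2) with equal values are both optimal.

## 4. THE ALGORITHM

The *restricted primal* at a feasible $\pi$ is the extended primal with $x_j=0$ for $j\notin J(\pi)$. Its dual maximizes $\tau b$ over the rows $\tau$ with

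$$\tau_i\le1\quad(0\le i\le m),\qquad \tau a_j\le0\quad(j\in J(\pi)).$$

Call these rows *admissible at $\pi$*. The second group of conditions says exactly that $\pi+t\tau$ is feasible for some $t>0$.

As in [4], degeneracy is removed by a slight perturbation $\beta$ of $b$, the same for the whole run. If there is no degeneracy, $\beta=b$ will do. The standard choice is $\beta=b+(\eta,\eta^2,\dots,\eta^{m+1})^T$, with each inequality read for all sufficiently small $\eta>0$.

Start from any feasible $\pi$ independent of $b_0$. A stage has two parts.

**(a)** Find a solution $x,\varepsilon$ of the restricted primal, affine in $b_0$, and an admissible $\sigma$, independent of $b_0$, such that

$$\sigma b=w, \tag{5}$$

$$\tau\beta<\sigma\beta\quad\text{for every admissible }\tau\ne\sigma. \tag{6}$$

**(b)** If $w=0$, stop. Otherwise let $\theta_0>0$ be the largest $\theta$ for which $\pi+\theta\sigma$ is feasible, namely

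$$\theta_0=\min\Big\{\frac{c_j-\pi a_j}{\sigma a_j}:\ \sigma a_j>0\Big\},\qquad\min\emptyset=\infty .$$

If $\theta_0=\infty$, stop. Otherwise begin a new stage at $\pi+\theta_0\sigma$.

The algorithm of [4] has this form, with (a) carried out by the simplex method. On one restricted problem with nondegenerate right side $\beta$, that method returns after finitely many pivots an admissible $\sigma$ and a basis of $\mathbb R^{m+1}$ with the following properties [5]:

- The basis consists of columns $a_j$, $j\in J(\pi)$, on which $\sigma$ is $0$, and unit vectors on which $\sigma$ is $1$.
- In this basis $\beta$ has positive coordinates and $b$ has nonnegative ones.

The coordinates of $b$ supply $x,\varepsilon$ and give (5). An admissible $\tau\neq\sigma$ is at most $\sigma$ on every basis vector and smaller on at least one, which gives (6). From now on it does not matter how (a) is carried out.

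**Theorem 2.** *Suppose a stage with direction $\sigma$ leads from $\pi$ to $\pi'$. Then $\sigma'\beta<\sigma\beta$ for every $\sigma'$ admissible at $\pi'$.*

*Proof.* Choose $t>0$ with $\pi'+t\sigma'$ feasible, and put

$$\tau=\frac{\theta_0\sigma+t\sigma'}{\theta_0+t}.$$

All $\tau_i\le1$, and $\pi+(\theta_0+t)\tau=\pi'+t\sigma'$ is feasible. So $\tau$ is admissible at $\pi$, and $\tau\ne\sigma$ because no step longer than $\theta_0$ is possible along $\sigma$. By (6), $\tau\beta<\sigma\beta$, which is the same as $\sigma'\beta<\sigma\beta$. ∎

**Theorem 3.** *With $\beta$ fixed throughout, the algorithm stops after at most $2^{n+1}$ stages, in one of three cases.*

*(I) $w>0$ and $\theta_0=\infty$. Then (1) is infeasible.*

*(IIa) $w=0$ and $\pi_0=0$. Then $(x_1,\dots,x_n)$ is optimal for (1) and $(\pi_1,\dots,\pi_m)$ is optimal for (2).*

*(IIb) $w=0$ and $\pi_0<0$. Then (1) is feasible and $z$ is unbounded below.*

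*Proof.* By (6), the set $J(\pi)\subseteq\{0,\dots,n\}$ determines $\sigma$. By Theorem 2, $\sigma\beta$ falls strictly from each stage to the next. Hence no set $J(\pi)$ occurs twice, and the algorithm stops. The three cases are exhaustive, since (3) includes $\pi_0\le0$.

In case (I), suppose (1) had a feasible solution of value $z$, and fix a large $b_0$. Theorem 1 and (5) would give $z\ge(\pi+\theta\sigma)b=\pi b+\theta w$ for all $\theta>0$, which is impossible.

If $w=0$, then $(x_1,\dots,x_n)$ is feasible for (1), and by Theorem 1 its value is

$$z=\pi_0b_0+\sum_{i=1}^m\pi_ib_i .$$

When $\pi_0=0$, the row $(\pi_1,\dots,\pi_m)$ is feasible for (2) and has the same value, so both solutions are optimal. When $\pi_0<0$, the value tends to $-\infty$ as $b_0\to\infty$. ∎

*Remark.* No perturbation need actually be performed. Any solver may be used in (a) if it returns the lexicographically greatest optimal $\sigma$. Indeed, for the standard $\beta$,

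$$(\sigma-\tau)\beta=(\sigma-\tau)b+\sum_{i=0}^m(\sigma_i-\tau_i)\eta^{i+1}.$$

For admissible $\tau\ne\sigma$ the first nonzero term is positive, so (6) holds.

## 5. A NUMERICAL EXAMPLE

It is known from the Ford–Fulkerson flow algorithm with irrational capacities that arbitrary optimal directions can give an infinite run [8, Chapter 6]. The following example is not needed for the proof. It shows the same failure with integer data, even when every direction comes from an optimal basis made nondegenerate by a perturbation of its own.

Minimize $2x_2+3x_4$ over $x\ge0$ subject to

$$\begin{aligned}
x_1-x_2+2x_3&=0, &\qquad -x_1+2x_2+x_3&=0,\\
2x_1+x_2-x_3&=0, & -x_1-x_2-x_3+x_4&=1,
\end{aligned}$$

where equations 1, 2 are on the left and 3, 4 on the right. Adding the first three shows that $(0,0,0,1)$ is the only feasible solution, with $z=3$.

For $k=1,2,3$, let $s^k$ have entries $0$ in positions $0$ and $k$, and $1$ elsewhere. Then $s^ka_0=0$ and $s^ka_4=s^kb=1$. Write $d_j=c_j-\pi a_j$ and start at $\pi=0$.

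| Stage | $(d_1,d_2,d_3)$ | $d_4$ | $\sigma$ | $(\sigma a_1,\sigma a_2,\sigma a_3)$ | $\theta_0$ |
|---|---|---|---|---|---|
| 1 | $(0,2,0)$ | $3$ | $s^1$ | $(0,2,-1)$ | $1$ |
| 2 | $(0,0,1)$ | $2$ | $s^2$ | $(-1,0,2)$ | $1/2$ |
| 3 | $(1/2,0,0)$ | $3/2$ | $s^3$ | $(2,-1,0)$ | $1/4$ |
| 4 | $(0,1/4,0)$ | $5/4$ | $s^1$ | $(0,2,-1)$ | $1/8$ |

Each direction is admissible, and (5) holds with $x_0=b_0$, $\varepsilon_4=1$ and all other variables zero. The pattern repeats forever with $d_4>1$, and the dual value tends to $2$ rather than $3$.

The row $s^k$ belongs to the basis with variables $x_0$, $x_k$ and $\varepsilon_i$ $(i\ne0,k)$. This basis becomes nondegenerate if $\eta^2$ is added to $b_k$ and $\eta$ to the other two of $b_1,b_2,b_3$. Thus $\beta$ cannot be allowed to vary freely from stage to stage.

With the standard $\beta$ held fixed, the first direction is instead $\sigma=(0,1,-1,-2,1)$ and $\theta_0=3$. The second stage then stops in case (IIa).

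## REFERENCES

1. E. Barnes, V. Chen, B. Gopalakrishnan and E. L. Johnson, A least-squares primal-dual algorithm for solving linear programming problems, *Operations Research Letters* 30 (2002), 289–294.
2. S. Borgwardt and C. Viss, An implementation of steepest-descent augmentation for linear programs, arXiv:1911.08636.
3. A. Charnes, Optimality and degeneracy in linear programming, *Econometrica* 20 (1952), 160–170.
4. G. B. Dantzig, L. R. Ford, Jr. and D. R. Fulkerson, A primal-dual algorithm for linear programs, in *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, Princeton, 1956, 171–181.
5. G. B. Dantzig, A. Orden and P. Wolfe, The generalized simplex method for minimizing a linear form under linear inequality restraints, *Pacific Journal of Mathematics* 5 (1955), 183–195.
6. J. A. De Loera, R. Hemmecke and J. Lee, On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond, *SIAM Journal on Optimization* 25 (2015), 2494–2511. Lemma numbering follows arXiv:1408.3518.
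7. J. Edmonds and R. M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, *Journal of the ACM* 19 (1972), 248–264.
8. C. H. Papadimitriou and K. Steiglitz, *Combinatorial Optimization: Algorithms and Complexity*, Prentice-Hall, 1982.
9. G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, 1960.
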